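# Exact eigenvalue conditions for consistency of the logistic classifier in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the logistic classifier fitted to $n$ observations from a Hilbert space by unpenalized maximum quasi-likelihood in a $k_n$-dimensional subspace. Kazakeviciute & Olivo (2018) proved its consistency for non-random subspaces if $k_n/n\to0$ and $n\tau_{k_n}^4\to\infty$, where $\tau_{k_n}$ is the least variance of the data in the subspace. We let the subspace depend on the sample arbitrarily and only require $n\tau_{k_n}$ to stay away from 0. For the subspace of sample principal components we find the exact condition in terms of the population eigenvalue $\lambda_{k_n}$. Under the same assumptions on the data it is $\liminf n\lambda_{k_n}^2>0$, and without the uniform integrability assumption it is $\liminf\lambda_{k_n}\log^2n>0$. For normal data every $k_n\to\infty$ with $k_n/n\to0$ works, but each such sequence fails for some distribution that satisfies all the assumptions.

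**Keywords and phrases:** Classification, consistency, functional data analysis, logistic classifier, principal components.

## 1. Introduction

In Functional Data Analysis an observation is treated as a point of an infinite-dimensional Hilbert space $E$. A standard way to classify such observations is to model the posterior probability of a class by a logistic function of $\langle\theta_0,x\rangle$ with unknown $\theta_0\in E$. The quasi-likelihood usually has no maximum in $E$, so it is maximized over a subspace whose dimension $k_n$ grows with the sample size $n$. In practice this subspace is most often spanned by the first principal components of the same sample.

Kazakeviciute & Olivo (2018) studied a simplified procedure in which the subspaces are fixed in advance. They assumed full rank, a finite fourth moment and uniform integrability of the squared standardized projections. They proved consistency if $k_n\to\infty$, $k_n/n\to0$ and $n\tau_{k_n}^4\to\infty$, where $\tau_{k_n}$ is the least second moment of the data along a unit vector of the subspace. They left open the case of data-dependent subspaces, and asked how fast $\tau_{k_n}$ may really tend to 0.

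In this work we answer both questions. Fixed subspaces need no condition on $\tau_{k_n}$. For subspaces that depend on the sample in an arbitrary way, the exact lower bound has order $1/n$. For sample principal components the natural quantity is the $k_n$th population eigenvalue, and its exact lower bound has order $n^{-1/2}$. The last two bounds both become $1/\log^2n$ if uniform integrability is dropped. We never assume gaps between eigenvalues or smoothness of $\theta_0$.

For fixed subspaces much is known. Chardon et al. (2024) obtained finite-sample risk bounds for normal and other regular designs. Chardon et al. (2026) bounded the likelihood ratio statistic for arbitrary designs. Boente & Valdora (2023, Theorem 3.1) proved consistency under $k_n/n\to0$ for robust functional estimates with a bounded loss. Our statement on fixed subspaces is the analogue of their result for the logistic loss and follows by standard methods. Our contribution concerns data-dependent subspaces, which these works do not treat.

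The results nearest to ours are those of Dou et al. (2012), who fitted exponential family models on sample principal components. They obtained minimax rates for the slope, which is a stronger kind of conclusion. However, they required normal data, a smooth slope, separated eigenvalues of order $k^{-\alpha}$, and $k_n\asymp n^c$ with $c<1/(2+2\alpha)$. For eigenvalues of that order we allow $k_n=O(n^{1/(2\alpha)})$ without normality and $k_n=o(n)$ with it. Results without eigenvalue gaps are known for least squares (Hörmann & Kidziński (2015), Hucker & Wahl (2023)). There the fitted values are controlled by the responses, whereas fitted logits can be arbitrarily large.

Our counterexamples use two known effects. High-dimensional noise adds a diagonal matrix to the Gram matrix (Hall et al. (2005)). Also, the principal component scores of a new observation behave differently from those of the sample (Lee et al. (2010)). Dicker & Foster (2013) showed that linear principal component regression can be inconsistent when the dimension grows and $n$ is small. In our examples the distribution is fixed and $n\to\infty$.

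Section 2 gives the sufficient conditions, and Section 3 shows that they cannot be weakened. Section 4 is a short discussion. The proofs are in Section 5.

## 2. Consistency

Let $E$ be an infinite-dimensional separable Hilbert space. Denote $\sigma(u)=1/(1+\mathrm e^{-u})$, $\ell(u)=\log(1+\mathrm e^{-u})$ and $p_\theta(x)=\sigma(\langle\theta,x\rangle)$. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in E\times\{-1,1\}$ such that $\mathsf P(Y=1\mid X)=p_0(X)$, where $p_0=p_{\theta_0}$ and $\theta_0\in E$. A bar denotes the sample mean, and
$$M_n(\theta)=\overline{\ell(Y\langle\theta,X\rangle)},\qquad M(\theta)=\mathsf E\ell(Y\langle\theta,X\rangle).$$

Let $\hat E_n\ne\{0\}$ be a finite-dimensional subspace of $E$. It may depend measurably on the whole sample, including the labels. The *logistic estimate* is $p_{\hat\theta_n}$, where $\hat\theta_n$ is the minimum point of $M_n$ in $\hat E_n$, and $\hat\theta_n=0$ if there is no unique such point. We call it *well defined* if the unique minimum point exists with probability tending to 1. In that case
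$$\hat\theta_n\in\hat E_n,\qquad M_n(\hat\theta_n)\le\inf_{\theta\in\hat E_n}M_n(\theta)+o_p(1).\tag{1}$$

An estimate $\hat p$ is *consistent* if $\mathsf E|\hat p(X)-p_0(X)|\to0$, with $X$ independent of the sample. The classifier that predicts 1 when $\hat p(x)>1/2$ is *consistent* if its error probability tends to the Bayes risk. The first property implies the second, since the excess error is at most $2\mathsf E|\hat p(X)-p_0(X)|$.

If $\mathsf E\|X\|^2<\infty$, let $C(\theta_1,\theta_2)=\mathsf E\langle\theta_1,X\rangle\langle\theta_2,X\rangle$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of this form. For a finite-dimensional subspace $F$ put
$$\tau(F)=\min_{\theta\in F,\ \|\theta\|=1}C(\theta,\theta).$$
The assumptions of Kazakeviciute & Olivo (2018) are:

- **(FR)** $\mathsf P(\langle\theta,X\rangle=0)=0$ for all $\theta\neq0$.
- **(M)** $\mathsf E\|X\|^4<\infty$.
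- **(UI)** The variables $\langle\theta,X\rangle^2/C(\theta,\theta)$, where $C(\theta,\theta)>0$, are uniformly integrable.

We require the subspaces to approximate $\theta_0$ on the sample:

- **(AP)** $\inf_{\theta\in\hat E_n}\overline{|\langle\theta-\theta_0,X\rangle|}\to_p0$.

This holds, for example, if $\mathsf E\|X\|<\infty$ and the distance from $\theta_0$ to $\hat E_n$ tends to 0 in probability.

**Theorem 1.** *Suppose that (AP) and one of the following conditions hold:*

*(a) the subspaces $\hat E_n$ are non-random and $\dim\hat E_n/n\to0$;*

*(b) $\mathsf E\|X\|^2<\infty$, (UI) holds and $1/\tau(\hat E_n)=O_p(n)$;*

*(c) (M) holds and $1/\tau(\hat E_n)=O_p(\log^2n)$.*

*Then $p_{\hat\theta_n}$ is consistent for every $\hat\theta_n$ that satisfies (1). The logistic estimate is well defined in cases (b) and (c), and also in case (a) if (FR) holds.*

Theorem 1 of Kazakeviciute & Olivo (2018) concerns $\hat E_n=E_{k_n}$, where $(E_k)$ is a fixed increasing sequence of subspaces with dense union and $\tau_k=\tau(E_k)$. By case (a), that theorem remains true without (UI), without $n\tau_{k_n}^4\to\infty$, and with one moment instead of four. By case (b), it extends to data-dependent subspaces with the exponent 4 replaced by 1.

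Now let $\hat C(\theta_1,\theta_2)=\overline{\langle\theta_1,X\rangle\langle\theta_2,X\rangle}$, with eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. Like $C$, this form is not centered. If $\hat E_n$ is spanned by $k_n$ leading eigenvectors of $\hat C$, we speak of the *principal component (PC) logistic estimate* and *classifier*. Our main result is the following theorem together with its converse, Theorem 3.

**Theorem 2.** *Let $k_n\to\infty$. The PC logistic estimate is well defined and consistent in each of the following cases:*

1. *(M) and (UI) hold, and $\liminf n\lambda_{k_n}^2>0$;*
2. *(M) holds, and $\liminf\lambda_{k_n}\log^2n>0$;*
3. *$X$ is normal with zero mean and positive definite covariance form, and $k_n/n\to0$.*

Note that $\lambda_k$ is the largest value of $\tau(F)$ over $k$-dimensional subspaces. Hence the eigenvalue condition in part 1 is weaker than $n\tau_{k_n}^4\to\infty$ for every choice of $(E_k)$.

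A model with an intercept is obtained by replacing $X$ with $(1,X)$ and $\hat E_n$ with $\mathbb R\times\hat E_n$. If $\mathsf EX=0$, this preserves (UI), and $\tau(\mathbb R\times F)\ge\min(1,\tau(F))$ (Kazakeviciute & Olivo (2018), Section 5.5). So cases (b) and (c) of Theorem 1 carry over to that model, and so do parts 1 and 2 of Theorem 2, which are deduced from them.

## 3. Necessity of the conditions

Each part of Theorem 2 has a counterpart.

**Theorem 3.** *Let $t_n>0$ and $t_n\to0$.*

1. *If $\liminf nt_n^2=0$, there exist a distribution of $X$ satisfying (FR), (M) and (UI), a parameter $\theta_0$, and a sequence $k_n\to\infty$ with $k_n/n\to0$ and $\lambda_{k_n}\ge t_n$ for all large $n$, such that the PC logistic classifier is not consistent.*
2. *If $\liminf t_n\log^2n=0$, the same is true with (UI) omitted.*
3. *For every sequence $k_n\to\infty$ with $k_n/n\to0$ there exist a distribution of $X$ satisfying (FR), (M) and (UI), and a parameter $\theta_0$, such that the PC logistic classifier is not consistent.*

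*In all three cases $\mathsf EX=0$ and the PC logistic estimate is well defined.*

Thus the failure is not caused by the convention $\hat\theta_n=0$. Part 2 with $t_n=\log^{-3}(n+1)$ shows that, without (UI), even $n\lambda_{k_n}^4\to\infty$ is not sufficient.

We describe the distributions here and analyze them in Section 5.6. Take $E=\ell^2$ and $X=(\zeta,\xi_1,\xi_2,\dots)$, where $\zeta\sim N(0,1)$ and the finite-dimensional blocks $\xi_m$ are all independent. The $m$th block is designed for one sample size $n=n_m$. It has the form
$$\xi=\big(T+\eta'/N,\ \sqrt{D/N}\,\eta\big)\in\mathbb R^{j+N},\tag{2}$$
where $\eta'\sim N(0,I_j)$, $\eta\sim N(0,I_N)$ and $(T,D)\in\mathbb R^j\times(0,\infty)$ are independent, and $N$ is large. The first coordinate of $\theta_0$ is 1, and its part in the block (2) is $(\beta,0)$.

Below, $d$ is the number of coordinates that precede the block, $a=a_m\in(0,1)$ is small, and $k$ is the number of components used at sample size $n$. The variable $\chi$ equals 1 with probability $1/n$ and 0 otherwise. Example $i$ serves for part $i$ of Theorem 3.

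**Example 1.** Here $n$ belongs to a subsequence along which $\sqrt n\,t_n\to0$. Put $b=a\sqrt n$ and $t'=\max(4t_n,n^{-3/4})$. Let $(s,w)$ be uniform on $\{(\pm1,0),(0,\pm1)\}$ if $\chi=0$, and uniform on $\{(\pm b,0)\}$ if $\chi=1$. Set
$$T=(n^{-1/4}s,\ \sqrt{t'}\,w),\qquad D=a+b\chi,\qquad\beta=0,\qquad k=d+2.$$

**Example 2.** Here $n$ belongs to a subsequence along which $t_n\log^2n\to0$. Put $h=2a^{-1}\log n$. Let $T$ take each of the values $\pm h$ with probability $a^2/(2h^4)$, and equal 0 otherwise. Set $D=a$, $\beta=a$ and $k=d+1$.

**Example 3.** Put $k=k_n$ and $j=k-d-1$. Let $T\sim N(0,aI_j/j)$ be independent of $\chi$, and set $D=a(1+\chi)$, $\beta=0$.

The orders in Theorem 1 are exact as well. For case (c), apply part 2 of Theorem 3 to the sequence $\max(4t_n,n^{-1/2})$. By Lemma 2 below, the resulting subspaces satisfy (AP) and $\mathsf P(\tau(\hat E_n)\ge t_n)\to1$. Case (b) is settled by the next example.

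**Example 4.** Let $t_n\le1$ and $\liminf nt_n=0$. Choose $n_m\uparrow\infty$ with $2^mn_mt_{n_m}\to0$. Let $\theta_0=e_1$, the first coordinate vector, and $\xi_m\sim N(0,2^{-m}I_{N_m}/N_m)$. Take $N_m$ so large that the Gram matrix of $n_m$ copies of $\xi_m$ is at least $2^{-m-1}I$ with probability tending to 1.

For $n=n_m$, let $v$ be the shortest vector supported on the $m$th block with $\langle v,X_i\rangle=2\zeta_i$ for all $i\le n$. Let $\hat E_n$ be spanned by $u=v-e_1$, and by $e_1$ for all other $n$. Since $\langle u,X_i\rangle=\zeta_i$, (AP) holds. Since $C(u,u)\ge1$ and $\|u\|^2=O_p(2^mn_m)$, we have $\mathsf P(\tau(\hat E_n)\ge t_n)\to1$. However, $\hat\theta_{n_m}=(1+o_p(1))u$ has a negative first coordinate with probability tending to 1, and then the classifier errs with probability at least $1/2$.

## 4. Discussion

The behavior of the logistic classifier on fixed subspaces is not a reliable guide to its behavior on sample principal components. In Examples 1–3 the retained scores span a vector that is almost supported on a small part of the sample. The quasi-likelihood gives this vector a very large coefficient. On the rest of the sample its effect is cancelled by the noise coordinates of (2), but for a new observation there is no such cancellation. In Examples 1 and 3 a single observation suffices to cause this.

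Our thresholds are exact for classes of distributions. An individual distribution may allow more components, as the normal one does. We have not determined the thresholds for moment assumptions other than (M), nor the rates of convergence.

## 5. Proofs

### 5.1. Facts from probability theory

We write "w.h.p." for "with probability tending to 1". The $\varepsilon_i$ are independent uniform signs, independent of everything else.

**Proposition 1** (Ledoux & Talagrand (1991), Lemma 6.3 and Theorem 4.12). *For independent $U_i$ and a class of integrable functions $f$,*
$$\mathsf E\sup_f\Big|\sum_i(f(U_i)-\mathsf Ef(U_i))\Big|\le2\,\mathsf E\sup_f\Big|\sum_i\varepsilon_if(U_i)\Big|.$$
*If $\phi$ is 1-Lipschitz and $\phi(0)=0$, then replacing each $f$ by $\phi\circ f$ at most doubles the right-hand side.*

**Proposition 2** (the Vapnik–Chervonenkis bound, see van der Vaart & Wellner (1996), Corollary 2.2.8 and Section 2.6). *There is an absolute constant $c_0$ such that, for $k\geq1$ and every subspace $V\subset\mathbb R^n$ of dimension at most $k$,*
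$$\mathsf E\sup_{f\in V,\,t\in\mathbb R}\Big|\frac1n\sum_i\varepsilon_i1_{\{f_i<t\}}\Big|\le c_0\sqrt{k/n}.$$

**Proposition 3** (Efron–Stein inequality, see Boucheron et al. (2013), Chapter 3). *If a function of $n$ independent variables changes by at most 1 when one variable is changed, then its variance is at most $n$.*

**Proposition 4** (see van der Vaart (2000), Theorems 5.41 and 5.42). *Consider a fixed logistic model in $\mathbb R^k$ with parameter $u_0$, whose covariate has all moments and a nonsingular second moment matrix. Then the maximum likelihood estimate $\tilde u$ exists and is unique w.h.p., and $\sqrt n(\tilde u-u_0)$ has a nondegenerate normal limit.*

### 5.2. The function $M(\theta)$

Let $H(p)=-p\log p-(1-p)\log(1-p)$. Then $M(\theta_0)=\mathsf EH(p_0(X))\le\log2$ for every distribution of $X$. Since $\ell$ is 1-Lipschitz, (AP), (1) and the law of large numbers give
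$$M_n(\hat\theta_n)\le M(\theta_0)+o_p(1).\tag{3}$$

We truncate the loss, a usual device for sieve estimates (cf. Wong & Shen (1995)). Let $\ell_L=\min(\ell,L)$, and define $M^L$ and $M_n^L$ with $\ell_L$ in place of $\ell$.

**Lemma 1.** *For $V$ as in Proposition 2 and any signs $y_i$,*
$$\mathsf E\sup_{f\in V}\Big|\frac1n\sum_i\varepsilon_i\ell_L(y_if_i)\Big|\le c_0L\sqrt{k/n}.\tag{4}$$
*For all $p\in[0,1]$ and $u\in\mathbb R$,*
$$p\ell_L(u)+(1-p)\ell_L(-u)\ge H(p)+2(\sigma(u)-p)^2-6\mathrm e^{-L}.\tag{5}$$

*Proof.* We have $\ell_L(u)=\int_0^L1_{\{u<\ell^{-1}(t)\}}\mathrm dt$, so (4) follows from Proposition 2.

Put $\epsilon=\mathrm e^{-L}$ and $p'=(\sigma(u)+\epsilon)/(1+2\epsilon)$. Since $\ell_L(\pm u)\ge-\log(\sigma(\pm u)+\epsilon)$, the left-hand side of (5) is at least
$$-p\log p'-(1-p)\log(1-p')-2\epsilon\ge H(p)+2(p'-p)^2-2\epsilon,$$
by Pinsker's inequality. It remains to note that $|p'-\sigma(u)|\le\epsilon$. □

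The following criterion requires no assumptions on $X$.

**Proposition 5.** *Let $\hat\theta_n$ satisfy (3), and let $m_n=o(n)$ be non-random positive integers. Suppose that either $\hat\theta_n$ lies in a non-random subspace of dimension $m_n$, or $\hat\lambda_{m_n}\|\hat\theta_n\|^2\to_p0$. Then $p_{\hat\theta_n}$ is consistent.*

*Proof.* *Step 1: reduction.* It is enough to find non-random sets $\Theta_n$ that contain $\hat\theta_n$ w.h.p. and satisfy
$$\sup_{\Theta_n}|M_n^L-M^L|\to_p0\quad\text{for every }L.\tag{6}$$
Indeed, let $\mathsf E^*$ be the conditional mean given the sample. By (5), (6), the inequality $M_n^L\le M_n$ and (3),
$$2\mathsf E^*(p_{\hat\theta_n}(X)-p_0(X))^2\le M^L(\hat\theta_n)-M(\theta_0)+6\mathrm e^{-L}\le6\mathrm e^{-L}+o_p(1).$$
The left-hand side is bounded and $L$ is arbitrary, so consistency follows. In the first case of the Proposition, (6) holds for the given subspace by Proposition 1 and (4). We turn to the second case.

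*Step 2: a non-random level between two sample eigenvalues.* Write $m=m_n$ and $l=\lceil n^{2/3}\rceil$, and let $b_n$ be a median of $\hat\lambda_{m+l}$. The numbers $n\hat\lambda_1,\dots,n\hat\lambda_n$ are the eigenvalues of the Gram matrix $(\langle X_i,X_j\rangle)$. Changing one observation leaves a principal submatrix of order $n-1$ unchanged. By Cauchy interlacing, it changes each of
$$N'=\#\{j\le n:\hat\lambda_j\ge b_n\},\qquad N''=\#\{j\le n:\hat\lambda_j>b_n\}$$
by at most 1. So both variances are at most $n=o(l^2)$. Each of the events $\{N'\ge m+l\}$ and $\{N''<m+l\}$ has probability at least $1/2$. By Chebyshev's inequality, w.h.p. $N'\ge m$ and $N''<m+2l$, that is,
$$\hat\lambda_{m+2l}\le b_n\le\hat\lambda_m.$$

*Step 3: the end of the proof.* By Step 2, $b_n\|\hat\theta_n\|^2\to_p0$. So for some $\epsilon_n\to0$ the set $\Theta_n=\{\theta:b_n\|\theta\|^2\le\epsilon_n^2\}$ contains $\hat\theta_n$ w.h.p. Let $\theta'$ be the projection of $\theta\in\Theta_n$ on the span of $m+2l$ leading eigenvectors of $\hat C$. If $\hat\lambda_{m+2l}\le b_n$, then $\overline{|\langle\theta-\theta',X\rangle|}\le\epsilon_n$. Using Proposition 1, and then (4) conditionally on the sample, we get
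$$\mathsf E\sup_{\Theta_n}|M^L_n-M^L|\le2c_0L\sqrt{(m+2l)/n}+2\epsilon_n+2L\,\mathsf P(\hat\lambda_{m+2l}>b_n)\to0.\qquad□$$

### 5.3. The function $M_n(\theta)$

For $f\in\mathbb R^n$ let $\mathcal L(f)=\sum_i\ell(Y_if_i)$. Then $nM_n(\theta)=\mathcal L(f)$ for $f=(\langle\theta,X_i\rangle)_{i\le n}$. We say that $f\ne0$ *separates* if $Y_if_i\ge0$ for all $i$. The function $\mathcal L$ is strictly convex. It has a minimum point in a subspace $V$ if and only if no vector of $V$ separates (Albert & Anderson (1984)).

If the $k$th and $(k+1)$th largest eigenvalues of a symmetric matrix $K$ differ, we say that $K$ *has a gap at $k$*, and we denote by $V_k(K)$ the span of its $k$ leading eigenvectors. Suppose that the Gram matrix $K$ of the sample is invertible and has a gap at $k$. Then $\theta\mapsto f$ maps the span of the first $k$ sample principal components onto $V_k(K)$, and the inverse map is
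$$\theta=\sum_i(K^{-1}f)_iX_i.\tag{7}$$

Denote $q(x)=\min(p_0(x),1-p_0(x))>0$. Call a $k$-dimensional subspace of $\mathbb R^n$ *generic* if none of its nonzero vectors has $k$ zero coordinates. The next proof follows the idea of Kazakeviciute & Olivo (2017). It applies also to finite-dimensional $X$.

**Proposition 6.** *Let $V\subset\mathbb R^n$ be an almost surely generic random subspace of dimension $k=o(n)$, conditionally independent of the labels given $X_1,\dots,X_n$. Then w.h.p. no vector of $V$ separates.*

*Proof.* If the pointed cone $\{f\in V:Y_if_i\ge0\text{ for all }i\}$ is not $\{0\}$, it has an extreme ray, and this ray has $k-1$ zero coordinates. A generic $V$ contains $2\binom n{k-1}$ rays with $k-1$ zero coordinates. For one of them to separate, $n-k+1$ labels must take prescribed values. So the conditional probability of separation is at most
$$2\binom n{k-1}\exp\Big(k-\sum_iq(X_i)\Big)=\exp\big(-n\mathsf Eq(X)+o_p(n)\big).\qquad□$$

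**Corollary 1.** *Suppose that, for arbitrarily large $d$, $X$ is an orthogonal sum of two independent parts, one of which is $d$-dimensional and has a density. If $k_n/n\to0$, the PC logistic estimate is well defined.*

*Proof.* Take $d\ge n$. The law of the Gram matrix of the $d$-dimensional parts is absolutely continuous with respect to a nonsingular Wishart law. Hence $K$ has a density on the space of symmetric matrices. Under the Gaussian orthogonal ensemble, which has a positive density, almost surely $K$ is invertible, its eigenvalues are simple, and the uniformly distributed subspace $V_k(K)$ is generic. So the same holds for our $K$, and Proposition 6 applies. □

Now suppose $\mathsf E\|X\|^2<\infty$. With $u^-=\max(-u,0)$, put
$$R(\theta)=\mathsf E(Y\langle\theta,X\rangle)^-,\qquad R_n(\theta)=\overline{(Y\langle\theta,X\rangle)^-},\qquad\rho(F)=\min_{\theta\in F,\ \|\theta\|=1}R(\theta).$$
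Then $M_n\ge R_n$ and
$$R(\theta)\ge\mathsf E\,q(X)|\langle\theta,X\rangle|.\tag{8}$$
Let $P_j$ be the projection on the span of those of the first $j$ eigenvectors of $C$ whose eigenvalues are positive, and let $Q_j=I-P_j$. Then $\mathsf E\|Q_jX\|^2\to0$. The splitting along $P_j$ used below is standard for kernel classes (cf. Mendelson (2002)).

**Proposition 7.** *Suppose that $\mathsf E\|X\|^2<\infty$, (AP) holds and $1/\rho(\hat E_n)=O_p(\sqrt n)$. Then the logistic estimate is well defined, and (1) implies consistency.*

*Proof.* *Step 1: for fixed $c$ and $\Theta_n=\{\theta:R(\theta)\le1,\ \|\theta\|\le c\sqrt n\}$ we prove that $\sup_{\Theta_n}|R_n-R|\to_p0$.*

For each $j$, $\sup_{\Theta_n}\|P_j\theta\|/\sqrt n\to0$. Otherwise, along a subsequence, there are $\theta_n\in\Theta_n$ such that $\theta_n/\sqrt n$ converges weakly to some $v$ with $P_jv\ne0$. Fatou's lemma gives $R(v)=0$. By (8), $C(v,v)=0$, so $P_jv=0$, a contradiction.

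By Proposition 1,
$$\mathsf E\sup_{\Theta_n}|R_n-R|\le4\,\mathsf E\sup_{\Theta_n}\Big|\Big\langle\theta,\frac1n\sum_i\varepsilon_iY_iX_i\Big\rangle\Big|\le4\sup_{\Theta_n}\frac{\|P_j\theta\|}{\sqrt n}\sqrt{\mathsf E\|X\|^2}+4c\sqrt{\mathsf E\|Q_jX\|^2}.$$
Let $n\to\infty$ and then $j\to\infty$.

*Step 2: the end of the proof.* Suppose that $1/\rho(\hat E_n)\le c\sqrt n$ and $\sup_{\Theta_n}|R_n-R|\le1/2$. For nonzero $\theta\in\hat E_n$ we have $\theta/R(\theta)\in\Theta_n$, so
$$M_n(\theta)\ge R_n(\theta)\ge R(\theta)/2\ge\|\theta\|/(2c\sqrt n).$$
Thus $\theta\mapsto f$ is injective on $\hat E_n$ and no vector of its image separates. Since $c$ can be taken arbitrarily large, the logistic estimate is well defined. Also, (1) and $M_n(0)=\log2$ give $\|\hat\theta_n\|=O_p(\sqrt n)$.

By the Courant–Fischer theorem, $\hat\lambda_{2j}$ does not exceed the $j$th eigenvalue of the restriction of $\hat C$ to the range of $Q_j$. Hence $\mathsf E\,n\hat\lambda_{2j}\le(n/j)\mathsf E\|Q_jX\|^2$. This tends to 0 for $j=\lceil\epsilon n\rceil$ with any $\epsilon>0$, and therefore also for some $j=j_n=o(n)$. Apply Proposition 5 with $m_n=2j_n$. □

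### 5.4. Proof of Theorem 1

*Case (a).* Consistency follows from Proposition 5. Let (FR) hold and $k=\dim\hat E_n$. The projection of $X$ on $\hat E_n$ falls in any given proper subspace with probability 0. So almost surely any $k$ of the projected observations are linearly independent, and the image of $\hat E_n$ in $\mathbb R^n$ is $k$-dimensional and generic. Proposition 6 shows that the estimate is well defined.

*Case (b).* Let $U=\langle\theta,X\rangle/\sqrt{C(\theta,\theta)}$. Choose $c$ such that $\mathsf EU^21_{\{|U|>c\}}\le1/4$ for all $\theta$, and then $\epsilon>0$ such that $c^2\mathsf P(q(X)<\epsilon)\le1/4$. Then $\mathsf EU^21_{\{|U|\le c,\ q(X)\ge\epsilon\}}\ge1/2$, so $\mathsf Eq(X)|U|\ge\epsilon/(2c)$. By (8), $\rho(F)\ge\epsilon\sqrt{\tau(F)}/(2c)$ for every $F$, and Proposition 7 applies. (This comparison is implicit in Lemma 2 of Kazakeviciute & Olivo (2018).)

*Case (c).* Put $r_n=\log n/(4+4\|\theta_0\|)$. If $\|x\|\le r_n$, then $q(x)\ge n^{-1/4}/2$. By (M), $\mathsf E\|X\|^21_{\{\|X\|>r_n\}}=o(\log^{-2}n)$. Fix $\epsilon>0$. For large $n$, every unit vector with $C(\theta,\theta)\ge\epsilon/\log^2n$ satisfies
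$$R(\theta)\ge\frac{n^{-1/4}}{2r_n}\,\mathsf E\langle\theta,X\rangle^21_{\{\|X\|\le r_n\}}\ge\frac{\epsilon\,n^{-1/4}}{4r_n\log^2n}\ge n^{-1/2}.$$
Again Proposition 7 applies. □

### 5.5. Proof of Theorem 2

Here $\hat E_n$ is the principal component subspace, $k=k_n\to\infty$, and $\theta_0'$ is the projection of $\theta_0$ on $\hat E_n$.

**Lemma 2.** *Let (M) hold. Then $\hat\lambda_k\to_p0$ and $\hat C(\theta_0-\theta_0',\theta_0-\theta_0')\to_p0$, so (AP) holds. If also $\liminf n\lambda_k^2>0$, then $\tau(\hat E_n)\ge\lambda_k/4$ w.h.p.*

*Proof.* The first assertion follows from $\hat\lambda_k\le\overline{\|X\|^2}/k$ and $\hat C(\theta_0-\theta_0',\theta_0-\theta_0')\le\hat\lambda_k\|\theta_0\|^2$.

Under the additional condition all $\lambda_j$ are positive. Let $\Delta$ be the operator of the form $\sqrt n(\hat C-C)$. Passing to Hilbert–Schmidt norms, we get $\mathsf E\|\Delta\|^2\le\mathsf E\|X\|^4$ and $\mathsf E\|Q_j\Delta Q_j\|^2\le\mathsf E\|Q_jX\|^4$. The last mean tends to 0 as $j\to\infty$. For all $\theta$,
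$$|\langle\Delta\theta,\theta\rangle|\le\|Q_j\Delta Q_j\|\|\theta\|^2+2\|\Delta\|\|P_j\theta\|\|\theta\|,\qquad\|P_j\theta\|^2\le C(\theta,\theta)/\lambda_j.$$
Using $2xy\le x^2/2+2y^2$, we obtain
$$|\hat C(\theta,\theta)-C(\theta,\theta)|\le\tfrac12C(\theta,\theta)+\epsilon_n\|\theta\|^2,\qquad\epsilon_n=\inf_j\Big(\frac{\|Q_j\Delta Q_j\|}{\sqrt n}+\frac{2\|\Delta\|^2}{n\lambda_j}\Big)=o_p(n^{-1/2}).$$
The Courant–Fischer theorem gives $\hat\lambda_k\ge\lambda_k/2-\epsilon_n$. So for unit $\theta\in\hat E_n$ we have $\frac32C(\theta,\theta)\ge\hat\lambda_k-\epsilon_n\ge\lambda_k/2-2\epsilon_n$. Finally, $\epsilon_n=o_p(\lambda_k)$. □

Parts 1 and 2 of Theorem 2 follow from Lemma 2 and cases (b) and (c) of Theorem 1. In part 3 the estimate is well defined by Corollary 1, and we prove its consistency in three steps.

*Step 1: the scores are spread over the sample.* The law of the Gram matrix $K$ is invariant under orthogonal conjugation. So $V_k(K)$ is distributed as the column space of an $n\times k$ matrix $G$ with independent standard normal entries. By Proposition 1,
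$$\mathsf E\sup_{\|u\|=1}\Big|\frac1n\sum_i|(Gu)_i|-\sqrt{2/\pi}\Big|\le4\sqrt{k/n}\to0.$$
Also $\mathsf E\|G\|\le\sqrt n+\sqrt k$ (Vershynin (2018), Theorem 7.3.1). Hence there are $\kappa_n=O_p(1)$ such that
$$\sqrt{\hat C(\theta,\theta)}\le\kappa_n\overline{|\langle\theta,X\rangle|}\quad\text{for all }\theta\in\hat E_n.\tag{9}$$

*Step 2: consistency on the sample.* Given $X_1,\dots,X_n$, the subspace $\hat E_n$ is fixed and the labels are independent. By Proposition 1 and (4), $M_n^L$ differs from its conditional mean by $o_p(1)$, uniformly on $\hat E_n$. So (5) and (3) give
$$2\,\overline{(p_{\hat\theta_n}(X)-p_0(X))^2}\le M_n(\hat\theta_n)-\overline{H(p_0(X))}+6\mathrm e^{-L}+o_p(1)\le6\mathrm e^{-L}+o_p(1).$$
Since $L$ is arbitrary, the left-hand side is $o_p(1)$.

*Step 3: the end of the proof.* Let $u=\hat\theta_n-\theta_0'$, fix $\epsilon>0$, and let $\pi_n$ be the fraction of indices with $|\langle u,X_i\rangle|>\epsilon$. If $|t|\le c$ and $|t'-t|>\epsilon/2$, then $|\sigma(t')-\sigma(t)|$ is bounded away from 0. The fraction of indices with $|\langle\theta_0,X_i\rangle|>c$ has a limit that is small for large $c$. Hence Step 2 and Lemma 2 imply $\pi_n\to_p0$. By (9) and the Cauchy–Schwarz inequality,
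$$\sqrt{\hat C(u,u)}\le\kappa_n\Big(\epsilon+\sqrt{\pi_n\hat C(u,u)}\Big).$$
Thus $\sqrt{\hat C(u,u)}\le2\kappa_n\epsilon$ w.h.p., and so $\hat C(u,u)\to_p0$. Since $u\in\hat E_n$,
$$\hat\lambda_k\|\hat\theta_n\|^2\le2\hat C(u,u)+2\hat\lambda_k\|\theta_0\|^2\to_p0,$$
and Proposition 5 applies. □

### 5.6. Proof of Theorem 3

We first study a single block in the limit $N\to\infty$. Let $Z\in\mathbb R^d$ consist of the coordinates that precede the block, and let $\gamma$ be the corresponding part of $\theta_0$. By (2), $Z$ is symmetric, has a density, and satisfies $\mathsf E\mathrm e^{c\|Z\|}<\infty$ for all $c$. In Examples 1 and 3, $\gamma^\top Z=\zeta$. The law of $Z$, the vector $\gamma$ and the number $a$ are kept fixed while $n\to\infty$.

The *limit sample* consists of $n$ independent copies of $(Z,T,D,Y)$, where $(T,D)$ is independent of $Z$ and $\mathsf P(Y=1\mid Z,T,D)=\sigma(\gamma^\top Z+\beta^\top T)$. Let $J$ be the $n\times(d+j)$ matrix with rows $(Z_i,T_i)$, and
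$$K=JJ^\top+\operatorname{diag}(D_1,\dots,D_n).$$
Define an open cone $B\subset\mathbb R^{d+j}$ by
$$B=\{x:n^{-1/4}|x_{d+1}|>|x_1|\}\ \text{ in Example 1},\qquad B=\{x:x_1<0\}\ \text{ in Examples 2 and 3}.$$

Call the limit sample *$\epsilon$-bad* if the following holds for all $(J',K')$ within distance $\epsilon$ of $(J,K)$, with $K'$ symmetric: $K'$ is invertible, it has a gap at $k$, and any minimum point $f'$ of $\mathcal L$ in $V_k(K')$ satisfies $J'^\top K'^{-1}f'\in B$. Call it *bad* if it is $\epsilon$-bad for some $\epsilon>0$.

**Lemma 3.** *Suppose that $K$ has a gap at $k$, $f\in V_k(K)$ and $J^\top K^{-1}f\in B$. Suppose that either $f$ minimizes $\mathcal L$ in $V_k(K)$, or the separating vectors of $V_k(K)$ are exactly the positive multiples of $f$. Then the limit sample is bad.*

*Proof.* Let $(J_r,K_r)\to(J,K)$. For large $r$ the matrix $K_r$ is invertible and has a gap at $k$, and the projections on $V_k(K_r)$ converge to the projection on $V_k(K)$. Let $f_r$ minimize $\mathcal L$ in $V_k(K_r)$. Then every finite limit point of $(f_r)$ minimizes $\mathcal L$ in $V_k(K)$. If $\|f_r\|\to\infty$ along a subsequence, then all limit points of $f_r/\|f_r\|$ along it are separating vectors of $V_k(K)$, because $\mathcal L(f_r)\le n\log2$.

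In the first case there are no separating vectors, so $f_r\to f$. In the second case there is no minimum point, so $f_r/\|f_r\|\to f/\|f\|$. Since $B$ is an open cone, in both cases $J_r^\top K_r^{-1}f_r\in B$ for large $r$. □

**Proposition 8.** *In each of Examples 1–3, the limit sample is bad with probability at least $c_1-o(1)$, where $c_1=\mathrm e^{-1}\mathsf E\sigma(-|\zeta|)$.*

In Examples 1 and 3, exactly one $\chi_i$ equals 1 with probability $(1-1/n)^{n-1}\ge\mathrm e^{-1}$. In those examples we condition on $\chi_1=1$, $\chi_2=\dots=\chi_n=0$, and denote $\delta=(1,0,\dots,0)^\top\in\mathbb R^n$. We start with the two simpler cases.

*Proof for Example 3.* Here $K=aI+JJ^\top+a\delta\delta^\top$, and $J$ has a density. So almost surely $K$ has a gap at $k$, and $V_k(K)$ is spanned by $\delta$ and the $k-1$ columns of $J$. Apply Proposition 6 to observations $2,\dots,n$. It shows that w.h.p. a vector $Ju+t\delta$ can separate only if $u=0$. Then the separating vectors are the positive multiples of $Y_1\delta$.

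The first coordinate of $J^\top K^{-1}\delta$ is a rational function of $J$ that does not vanish at $J=\delta e_1^\top$. So it is almost surely nonzero. Given $J$, the label $Y_1$ has the opposite sign with probability at least $\sigma(-|\zeta_1|)$. Now apply Lemma 3. □

*Proof for Example 2.* Write $J=(\mathbf Z,\mathbf T)$, so that $K=aI+\mathbf Z\mathbf Z^\top+\mathbf T\mathbf T^\top$. W.h.p. the number of nonzero $T_i$ is between 1 and $n/2$. The probability that $Y_iT_i<0$ for some $i$ is at most $n\mathrm e^{-ah}\mathsf E\mathrm e^{|\gamma^\top Z|}=O(1/n)$. Given $\mathbf T$, the observations with $T_i=0$ form a sample from the fixed logistic model with covariate $Z$, and Proposition 6 applies to them. So w.h.p. $J$ has rank $k$, $V_k(K)$ is its column space, and the separating vectors in it are the positive multiples of $\mathbf T$.

For fixed $\mathbf T\ne0$, the first coordinate of $J^\top K^{-1}\mathbf T$ is a rational function of $\mathbf Z$ that does not vanish at $\mathbf Z=\mathbf Te_1^\top$. So it is almost surely nonzero. It is odd in $\mathbf T$, and hence negative with probability $\mathsf P(\mathbf T\neq0)/2\to1/2>c_1$. Now apply Lemma 3. □

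*Proof for Example 1.* Let $G$ have rows $G_i=(Z_i,s_i,w_i)\in\mathbb R^k$. We use subscripts $Z,s,w$ for the corresponding parts of vectors and matrices. Put
$$\Lambda=\operatorname{diag}(1,\dots,1,n^{-1/2},t'),\qquad A=\sum_{i\ge2}G_iG_i^\top.$$
Then $J=G\Lambda^{1/2}$, $K=aI+G\Lambda G^\top+b\delta\delta^\top$ and $G_1=(Z_1,\pm b,0)$. The law of $G_i$ for $i\ge2$ does not depend on $n$. With $\Sigma=\mathsf EZZ^\top$,
$$A/n\to_p\Gamma=\operatorname{diag}(\Sigma,\tfrac12,\tfrac12),\qquad A_{Zs},A_{Zw}=O_p(\sqrt n),\qquad A_{sw}=0.\tag{10}$$
W.h.p. $A$ is invertible. Then the range $W$ of $K-aI$ has dimension $k+1$. It consists of the vectors $f$ with $f_i=G_i^\top u$ for $i\ge2$, where $u\in\mathbb R^k$ and $f_1\in\mathbb R$ are arbitrary.

*Step 1: the discarded eigenvector.* Let $\mu$ be the least positive eigenvalue of $K-aI$. It equals the least eigenvalue of the Gram matrix of the columns of $(J,\sqrt b\,\delta)$. Hence $\mu\le t'A_{ww}\le nt'=o(\sqrt n)$, and $r=\mu/(b-\mu)=o(1)$.

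Let $g$ be a corresponding eigenvector and $\nu=\Lambda G^\top g/\mu$. The eigenvalue equation gives $g_i=G_i^\top\nu$ for $i\ge2$ and $g_1=-rG_1^\top\nu$. So $\nu\ne0$, and we normalize $g$ so that $\|\nu\|=1$. Since $G^\top g=A\nu+g_1G_1$,
$$A\nu=\mu\Lambda^{-1}\nu-g_1G_1.\tag{11}$$
We have $|g_1|\le r\|G_1\|=o_p(\sqrt n)$. By (10), the $Z$-rows of (11) give $A_{ZZ}\nu_Z=O_p(\sqrt n)$, so $\nu_Z=O_p(n^{-1/2})$. The $s$-row reads
$$(A_{ss}-\mu\sqrt n-rb^2)\nu_s=-A_{sZ}\nu_Z+rs_1Z_1^\top\nu_Z.$$
The right-hand side is $O_p(1)$ and $\mu\sqrt n+rb^2=o(n)$, so $\nu_s=O_p(1/n)$. Therefore $|\nu_w|\to_p1$.

These bounds hold simultaneously for all eigenvectors belonging to $\mu$. So w.h.p. none of them has $\nu_w=0$, which means that $\mu$ is simple. Then $K$ has a gap at $k$ and $V_k(K)=\{f\in W:f\perp g\}$.

Choose the sign so that $\nu_w>0$. We have shown that $G_1^\top\nu=O_p(n^{-1/2})$. Computing the $Z$- and $s$-parts of $A\nu$ from (11), and the $w$-part from (10), we get
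$$g_1=o_p(n^{-1/2}),\qquad(A\nu)_Z=o_p(1),\qquad(A\nu)_s=o_p(1),\qquad(A\nu)_w=n/2+o_p(n).\tag{12}$$

*Step 2: w.h.p. $g_1\neq0$.* If $g_1=0$, then $G_1^\top\nu=0$ and $A\nu=\mu\Lambda^{-1}\nu$. Consider all solutions $(\mu,\nu)$ of the last equation with $0<\mu\le nt'$ and $\|\nu\|=1$. They depend on $A$ only. The argument of Step 1 with $r=0$ shows that w.h.p. each such $\mu$ is simple, so there are finitely many solutions.

W.h.p. all of them have $\nu_Z\ne0$. Indeed, if $\nu_Z=0$, then the $s$-row gives $\nu_s=0$, and the $Z$-rows give $A_{Zw}=0$, an event of probability $2^{1-n}$. Since $Z_1$ has a density and is independent of $(A,s_1)$, almost surely none of these solutions satisfies $G_1^\top\nu=0$.

Consequently, w.h.p. $V_k(K)$ is parametrized by $u\in\mathbb R^k$, with
$$f_i=G_i^\top u\quad(i\ge2),\qquad f_1=F(u)=-u^\top A\nu/g_1.$$
By (12), for any random vectors $u$,
$$u=O_p(1)\ \text{ and }\ 1/u_w=O_p(\sqrt n)\quad\text{imply}\quad n/F(u)\to_p0.\tag{13}$$

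*Step 3: the fitted logit of the first observation is large.* In this parametrization $\mathcal L=\mathcal L_-(u)+\ell(Y_1F(u))$, where $\mathcal L_-(u)=\sum_{i\ge2}\ell(Y_iG_i^\top u)$. The function $\mathcal L_-$ comes from a fixed logistic model with parameter $u_0=(\gamma,0,0)$. By Proposition 4, its minimum point $\tilde u$ exists w.h.p. and satisfies the premise of (13). In that case $\mathcal L_-$ is coercive, so $\mathcal L$ also has a minimum point $\hat u$.

The number $F(\tilde u)$ depends only on the covariates and on $Y_2,\dots,Y_n$. So the event $\Omega=\{Y_1F(\tilde u)>n\}$ has probability at least $\mathsf E\sigma(-|\zeta|)-o(1)$. We work on $\Omega$ from now on. There
$$\mathcal L_-(\hat u)\le\mathcal L_-(\tilde u)+\mathrm e^{-n}.$$
In the unit ball around $u_0$, the Hessian of $\mathcal L_-$ is at least $\sum_{i\ge2}\ell''((1+\|u_0\|)\|G_i\|)G_iG_i^\top$. By the law of large numbers, w.h.p. this exceeds $cnI$ for a constant $c>0$. By convexity, $\|\hat u-\tilde u\|\le1/n$ w.h.p. So (13) applies to $\hat u$, and the minimum point $\hat f$ of $\mathcal L$ in $V_k(K)$ satisfies $n/\hat f_1\to_p0$.

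*Step 4: the end of the proof.* Let $\alpha=K^{-1}\hat f$, $x=J^\top\alpha$ and $v=\Lambda^{1/2}x=\Lambda G^\top\alpha$. The equation $K\alpha=\hat f$ means that $\alpha_i=(\hat f_i-G_i^\top v)/D_i$. Substituting this in $\Lambda^{-1}v=\sum_i\alpha_iG_i$, we obtain
$$(A+a\Lambda^{-1}+\omega G_1G_1^\top)v=A\hat u+\omega\hat f_1G_1,\qquad\omega=\frac a{a+b}=\frac1{1+\sqrt n}.$$
Since $\|\Lambda^{-1}\|\le n^{3/4}$ and $\omega\|G_1\|^2=O_p(\sqrt n)$, the matrix on the left is $n(\Gamma+o_p(1))$. Moreover, $A\hat u/\hat f_1=o_p(1)$ and $\omega G_1=\pm ae_{d+1}+o_p(1)$. Hence
$$nv/\hat f_1=\pm2ae_{d+1}+o_p(1).$$
So on $\Omega$, outside an event of vanishing probability, $|v_{d+1}|>|v_1|$. This means that $x\in B$, and Lemma 3 applies. □

We can now prove Theorem 3.

*Step 1: choice of the blocks.* For large $n$, each example satisfies $\mathsf E\|T\|^4\le3a^2$ and $\mathsf ED^2\le4a^2$. So for large $N$ we have $\mathsf E\|\xi\|^4\le c_2a^2$, with an absolute constant $c_2$. We impose this bound on every block.

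Suppose that $\xi_1,\dots,\xi_{m-1}$ and $a_m$ have been chosen. By Proposition 8 we can find $n=n_m>n_{m-1}$ and $\epsilon_m>0$ such that the limit sample is $\epsilon_m$-bad with probability at least $c_1/2$. In Examples 1 and 2 we also take $n$ so large that $k\le\sqrt n$ and the covariance matrix of $(Z,T)$ is at least $t_nI$. This is possible because $\Sigma=\mathsf EZZ^\top$ is fixed and positive definite, and the coordinates of $T$ are uncorrelated. Their variances are at least $n^{-1/2}/4$ and $t'/4$ in Example 1, and the variance is $a^4/(4\log^2n)$ in Example 2.

Couple the actual sample of size $n_m$ with the limit sample by using the same $(Z_i,T_i,D_i)$ and generating the labels from the same uniform variables. Let $J'$ contain the first $d+j$ coordinates of the actual observations, and let $K'$ be their Gram matrix. If the later blocks are ignored, then $(J',K')\to_p(J,K)$ as $N\to\infty$, and the labels agree with probability tending to 1. The later blocks change $K'$ by a matrix of mean norm at most $n_m\sum_{l>m}\mathsf E\|\xi_l\|^2$. They change some label with probability at most $n_m\sum_{l>m}a_l\mathsf E\|\xi_l\|$.

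So there are $N_m$ and $\delta_m>0$ with the following property. Whenever $\sum_{l>m}a_l\le\delta_m$, with probability at least $1-c_1/4$ the labels agree and $(J',K')$ is within $\epsilon_m$ of $(J,K)$. We take $a_l=2^{-l}\min_{m<l}\delta_m$, where $\delta_0\in(0,1)$ is a small absolute constant fixed in Step 3.

*Step 2: the assumptions hold.* Since $\sum_m(\mathsf E\|\xi_m\|^4)^{1/2}<\infty$, we have $X\in\ell^2$ almost surely, and (M) holds. The blocks are symmetric and independent, and each has a density. So $\mathsf EX=0$ and (FR) holds.

In Examples 1 and 2 we set $k_{n_m}=d+j$, and Step 1 gives $\lambda_{k_{n_m}}\ge t_{n_m}$. For other $n$, let $k_n$ be the largest $k\le\sqrt n$ with $\lambda_k\ge t_n$, or 1 if there is none. All $\lambda_k$ are positive and $t_n\to0$, so this sequence has the required properties. In all three examples the estimate is well defined by Corollary 1.

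We check (UI) in Examples 1 and 3. Let $\|\cdot\|_p$ denote the $L^p$ norm. Write $\langle\theta,X\rangle=\sum_{m\ge0}S_m$, where $S_0=\theta_1\zeta$ and $S_m$ is a linear form in $\xi_m$. By (2), $S_m$ is the sum of three uncorrelated terms,
$$u^\top T,\qquad u^\top\eta'/N,\qquad\sqrt{D/N}\,v^\top\eta.$$
For the last two, the ratio of the $L^4$ norm to the $L^2$ norm is bounded by an absolute constant, since $\mathsf ED^2\le4(\mathsf ED)^2$. The same is true for $u^\top T$ in Example 3 and for $(1-\chi)u^\top T$ in Example 1. The remaining term in Example 1 satisfies
$$\mathsf E(\chi u^\top T)^2=a_m^2u_1^2n_m^{-1/2}\le4a_m^2\mathsf ES_m^2.$$

Fix $\epsilon>0$. Only finitely many blocks have $2a_m>\epsilon$, and on the linear forms in each of them the two norms are equivalent. Hence $S_m=S_m'+S_m''$ with centered terms such that $\|S_m'\|_4\le c_\epsilon\|S_m\|_2$ and $\|S_m''\|_2\le\epsilon\|S_m\|_2$, where $c_\epsilon$ depends on neither $m$ nor $\theta$. If $C(\theta,\theta)=1$, independence gives $\mathsf E(\sum S_m')^4\le3c_\epsilon^4$ and $\mathsf E(\sum S_m'')^2\le\epsilon^2$. So for every event $\Omega$,
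$$\mathsf E\langle\theta,X\rangle^21_\Omega\le2c_\epsilon^2\sqrt{3\mathsf P(\Omega)}+2\epsilon^2.$$
This proves (UI).

*Step 3: the classifier is not consistent.* By Step 1, formula (7) and Corollary 1, the first $d+j$ coordinates of $\hat\theta_{n_m}$ lie in $B$ with probability at least $c_1/4-o(1)$. Fix any $\theta$ with this property. Write $\langle\theta,X\rangle=\theta_1\zeta+U$, where $U$ is symmetric and independent of $\zeta$. We claim that
$$\mathsf P(\zeta\langle\theta,X\rangle<0\mid\zeta)\ge1/8\quad\text{if }0<|\zeta|\le1.\tag{14}$$

In Examples 2 and 3 this follows from $\theta_1<0$. In Example 1, $U=n_m^{-1/4}\theta_{d+1}s+U'$, and the law of $(s,U')$ does not change if $s$ is replaced by $-s$. Also $\mathsf P(|s|\ge1)\ge1/2$, as we may assume $b\ge1$. Hence
$$\mathsf P(|U|>|\theta_1|)\ge\mathsf P\big(|U|\ge n_m^{-1/4}|\theta_{d+1}|\big)\ge1/4,$$
and (14) follows from the symmetry of $U$.

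Suppose for a moment that the posterior probability is $\sigma(\zeta)$. By (14), the error probability of the classifier given by $\theta$ then exceeds that of $\operatorname{sign}\zeta$ by at least
$$c_3=\tfrac18\,\mathsf E|2\sigma(\zeta)-1|1_{\{|\zeta|\le1\}}>0.$$
Passing to $p_0$ changes each error probability by at most $\mathsf E|p_0(X)-\sigma(\zeta)|\le\sum_ma_m\mathsf E\|\xi_m\|\le c_2^{1/4}\delta_0$. We choose $\delta_0$ so that this is at most $c_3/4$. Then, along the sample sizes $n_m$, the error probability of the PC logistic classifier exceeds the Bayes risk by at least $c_1c_3/8-o(1)$. □
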